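\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}

\begin{document}

\title{Worst-Case Accuracy of Stochastic Linearization\\ under Random Saturation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic linearization can be used to predict the mean-square output of a feedback loop whose actuator saturates at Gaussian random bounds. In this paper, the worst-case ratio of the true value to the prediction is studied for disturbance rejection. The plant and controller are stable, and so is the loop for every constant actuator gain in $[0,1]$. If the loop is exponentially stable uniformly over time-varying gains in $[0,1]$, the ratio is bounded. If some such gain causes exponential growth, then for every $\varepsilon>0$ a suitable high-frequency noise in the bounds makes the ratio at least of order $\sigma^{\varepsilon-2}$ as the disturbance level $\sigma$ tends to zero. At most one loop gain falls in neither case. Two sharper results are proved for white disturbances and symmetric bounds. The largest possible order, $\sigma^{-2}$, is attained by a second-order plant with high proportional gain and Butterworth noise in the bounds. For a first-order plant with proportional gain $K$, the supremum of the ratio is exactly $(K+2)^2/(4(K+1))$.
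\end{abstract}

\section{Introduction}
The authority of an actuator is not always constant. When it is supplied by a changing population of devices, the saturation bounds are better described by a random process, and a designer needs to know how this affects performance.

Quasilinear Control (QLC) \cite{Ching} treats such questions by stochastic linearization, in which a nonlinearity is exchanged for its best affine approximation under Gaussian inputs. Brahma and Ossareh \cite{BO18,BO22} extended the method to several inputs and modeled the noise in the bounds as the second input of a \emph{bivariate saturation}. In \cite{BO18}, the resulting equations are shown to be solvable when the loop is stable for all admissible quasilinear gains. A Monte Carlo study of first- and second-order plants then finds fairly good accuracy, which declines as the bounds become more variable. This leaves open whether the observed accuracy can be turned into a guarantee.

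Earlier accuracy results give sufficient conditions. Holtzman \cite{Holtzman} bounded the error of statistical linearization under a contraction hypothesis, and Brahma \cite{Brahma} studied accuracy through upper bounds on the open-loop error. Limitations of linearization, and its use under parametric excitation, are reviewed in \cite{Socha}. For linear systems, it is known that random switching can destabilize stable modes \cite{Benaim}, and stability under random and under arbitrary switching is compared in \cite{Ogura,Chitour}. To the author's knowledge, neither a converse accuracy result nor an exact worst-case constant is available for the bivariate saturation.

Both are provided here, for stable plants and controllers and zero reference. Apart from at most one critical gain, the prediction is guaranteed not to fall short by more than a constant factor exactly when the loop is \emph{absolutely} stable. The stability hypothesis of \cite{BO18} is not enough, even for a plant and gain from its own Monte Carlo ranges. The reason is that random bounds occasionally switch the actuator off. Stochastic linearization accounts for how often this happens, but the timing of these outages can pump energy into the loop.

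The paper is organized as follows. Section~\ref{rev} reviews the model. Section~\ref{crit} proves the criterion for loops of any order. Section~\ref{second} shows that the largest possible order of error occurs with the Butterworth filter of \cite{BO18}, and derives a lower bound for every method that ignores the bandwidth of the bounds. Section~\ref{first} finds the exact worst case for first-order plants. Section~\ref{ex} gives numerical examples, and Section~\ref{conc} concludes. A growth estimate is proved in the appendix.

\section{Review of Bivariate Stochastic Linearization}\label{rev}
Throughout, $c$ and $c'$ are positive constants that may change from line to line and never depend on the disturbance level $\sigma$.

\subsection{Closed Loop System}
Consider the loop of \cite{BO18} with zero reference,
\begin{equation}\label{loop}
y=P(s)(v+d),\quad u_1=-C(s)y,\quad v=f(u_1,u_2).
\end{equation}
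The transfer functions $P$ and $C$ are nonzero, rational, proper and stable, and $P$ is strictly proper. Both start from rest at $t=0$. Put $G=PC$. The inputs are the stationary processes
\[
d=\sigma F_d(s)w_d,\qquad u_2=\sigma_2F(s)w_2,
\]
where $w_d,w_2$ are independent standard white noises and $\sigma,\sigma_2>0$. The filters are rational, proper and stable, $\|F\|_2=1$, and $F_d$ has no zeros on the imaginary axis. The choice $F_d=1$ gives a white disturbance.

With $\theta=\max(\alpha,-\beta)$, the bivariate saturation is
\[
f(u_1,u_2)=\min\{\max(u_1,\alpha-u_2),\beta+u_2\}
\]
for $u_2\ge\theta$, and $f=0$ for $u_2<\theta$. A mean of $u_2$ can be absorbed in $\alpha$ and $\beta$. The function $f(\cdot,u_2)$ is nondecreasing and 1-Lipschitz, it vanishes at $0$, and
\begin{equation}\label{lin}
f(u_1,u_2)=u_1\quad\text{if } |u_1|\le u_2-\theta .
\end{equation}
The true performance is measured by $\Vl$ and $\Vu$, the lower and upper limits of $t^{-1}\int_0^tE[y^2(t')]dt'$ as $t\to\infty$.

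\subsection{Quasilinear Equations}
Stochastic linearization replaces $f$ by $N_1(\hat u_1-\mu_1)+N_2u_2+M$. Write $S_N=P/(1+NG)$ and $T_N=G/(1+NG)$. In steady state, the actuator input of the linearized loop is
\begin{equation}\label{uhat}
\hat u_1=\mu_1-T_{N_1}(s)(d+N_2u_2),\quad \mu_1=-G(0)M .
\end{equation}
A \emph{solution} is a triple $(N_1,N_2,M)$ that satisfies the equations of \cite{BO18}:
\begin{align*}
N_1&=\Pr(u_2\ge\theta,\ \alpha-u_2\le\hat u_1\le\beta+u_2),\\
N_2&=\Pr(u_2\ge\theta,\ \hat u_1>\beta+u_2)\\
&\quad-\Pr(u_2\ge\theta,\ \hat u_1<\alpha-u_2),\\
M&=E[f(\hat u_1,u_2)].
\end{align*}
Its prediction of the mean-square output is
\begin{equation}\label{vhat}
\hat V=P(0)^2M^2+\sigma^2\|S_{N_1}F_d\|_2^2+\sigma_2^2N_2^2\|S_{N_1}F\|_2^2 .
\end{equation}
The following is the stability hypothesis of the existence theorem \cite[Theorem 3]{BO18}.

\smallskip\noindent\textbf{Assumption H.} For every $N\in[0,1]$, the function $1+NG$ has no zeros in the closed right half plane.\smallskip

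Under Assumption H,
\begin{equation}\label{triv}
\begin{gathered}
\hat V\ge c\sigma^2,\\
c\sigma^2\le\Vl\le\Vu\le c'(\sigma^2+\alpha^2+\beta^2+\sigma_2^2),
\end{gathered}
\end{equation}
with constants depending only on $P,C,F_d$. The first bound follows from \eqref{vhat}. The second follows from $Pd=y-Pv$ and $|v|\le|u_1|$, and the last from $|v|\le|\alpha|+|\beta|+|u_2|$. Hence $\Vu/\hat V$ can never grow faster than $\sigma^{-2}$ as $\sigma\to0$.

\subsection{Symmetric Bounds}
When $\alpha=-\beta$, the function $f$ clips $u_1$ to $[-b,b]$, where $b=\max(\beta+u_2,0)$. A solution is called \emph{symmetric} if $M=N_2=0$. The next lemma is used to rule out other solutions in the examples. Define
\[
\varsigma_N=\frac1{2\pi}\int_{-\infty}^\infty \mathrm{Re}\,T_N(j\nu)\,|F(j\nu)|^2d\nu .
\]

\begin{lemma}\label{sym}
Let Assumption H hold, with $\alpha=-\beta$ and $G(0)\ge0$. If $\varsigma_N\ge0$ and $N\varsigma_N<1$ for all $N\in[0,1]$, then every solution is symmetric.
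\end{lemma}
\begin{proof}
Put $\varsigma=\varsigma_{N_1}$. By \eqref{uhat}, $\bar u=E[\hat u_1|u_2]=\mu_1-\varsigma N_2u_2$. Let $\bar f=E[f(\hat u_1,u_2)|u_2]$. Clipping is odd, nondecreasing and 1-Lipschitz, so $\bar f$ lies between $0$ and $\bar u$, and $\bar f^2\le\bar f\bar u$. Gaussian integration by parts gives $E[\bar fu_2]=D\sigma_2^2$ with $D=N_2(1-N_1\varsigma)$. By Bessel's inequality,
\begin{align*}
M^2+D^2\sigma_2^2&\le E[\bar f^2]\le E[\bar f\bar u]\\
&=-G(0)M^2-\varsigma(1-N_1\varsigma)N_2^2\sigma_2^2\le0 .
\end{align*}
Hence $M=D=0$, and so $N_2=0$.
\end{proof}

Sections~\ref{second} and~\ref{first} take $C=K>0$, $F_d=1$, and $P=1/(s+1)^2$ or $P=1/(s+1)$. Assumption H holds in both cases. Let $V_0=\sigma^2/4$ and $V_0=\sigma^2/2$ respectively. If $M=N_2=0$, then $\hat u_1$ is centered and independent of $u_2$, so the equations for $M$ and $N_2$ hold. What remains is
\begin{equation}\label{symeq}
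\hat V=\frac{V_0}{1+KN_1},\qquad N_1=\mathcal N(\hat V),
\end{equation}
where $\mathcal N(V)=\Pr(K\sqrt V|Z|<b)$ and $Z$ is standard normal and independent of $b$. Integration by parts gives
\begin{equation}\label{stein}
KV\mathcal N(V)=E\big[\min(KVZ^2,\,b\sqrt V|Z|)\big].
\end{equation}
Thus $V+KV\mathcal N(V)$ increases continuously and strictly from $0$ to $\infty$. There is therefore exactly one symmetric solution, and it does not depend on $F$.

\section{Criterion for Guaranteed Accuracy}\label{crit}
Let $(\A,\B,\Hm)$ be a minimal realization of $G$, so that \eqref{loop} gives $\dot x=\A x+\B(v+d)$ and $u_1=-\Hm x$. For a measurable gain $k(t)\in[0,1]$, let $\Phi_k(t)$ be the transition matrix on $[0,t]$ of
\begin{equation}\label{sw}
\dot x=(\A-k(t)\B\Hm)x,
\end{equation}
and put
\[
\lambda=\lim_{t\to\infty}\frac1t\log\sup_k\|\Phi_k(t)\| .
\]
The loop is \emph{absolutely stable} if $\lambda<0$. Assumption H concerns constant gains only, and is weaker.

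\begin{theorem}\label{main}
Let Assumption H hold.
\begin{enumerate}
\item If $\lambda<0$, there is a constant $\Gamma$, depending only on $P,C,F_d$, such that $\Vu\le\Gamma\hat V$ for all $\alpha,\beta,\sigma,\sigma_2,F$ and every solution.
\item If $\lambda>0$, fix any $\alpha,\beta$ and any $\sigma_2,\varepsilon,\Omega>0$. There is a filter $F$, with at most a fraction $\varepsilon$ of its power in $[-\Omega,\Omega]$, such that
\[
\Vl\ge c\,\sigma^{\varepsilon}\quad\text{and}\quad \hat V\le c'\sigma^2
\]
for all $\sigma\in(0,1]$ and every solution.
\item Among the controllers $KC(s)$, $K>0$, at most one has $\lambda=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of 1)]
Write $v=k(t)u_1$ with $k(t)\in[0,1]$. Write $x=x_0+e$, where $x_0$ is the response to $d$ with $v=0$. Then
\[
\dot e=(\A-k\B\Hm)e-k\B\Hm x_0 .
\]
Along every sample path, therefore,
\[
|e(t)|\le c\int_0^t\exp(\lambda(t-t')/2)\,|x_0(t')|\,dt' .
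\]
Since $E|x_0(t)|^2\le c\sigma^2$, Minkowski's inequality gives $E[v^2]\le E[u_1^2]\le c\sigma^2$. Hence $\Vu\le c\sigma^2$, and \eqref{triv} completes the proof.
\end{proof}

\begin{proof}[Proof of 2)]
The filter is designed so that the outages follow a destabilizing periodic pattern for a long time, with a probability that is not too small.

\emph{Step 1: A robust destabilizing pattern.}
By the Berger--Wang theorem \cite{BW}, a bounded set of matrices with joint spectral radius above $1$ has a finite product with spectral radius above $1$. Applied to $\{\Phi_k(1)\}$, this yields $\tau$ and $k$ such that $\Phi_k(\tau)$ has spectral radius above $1$. The map $k\mapsto\Phi_k(\tau)$ is weak-$*$ continuous, and $\{0,1\}$-valued step functions are weak-$*$ dense among the gains. So $k$ may be taken to be such a function $\chi$. Extend $\chi$ with period $\tau$, and put $\Phi=\Phi_\chi(\tau)$.

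Split $x=x^u+x^s$, where $x^u$ lies in the spectral subspace $E^u$ of the eigenvalues of $\Phi$ of largest modulus and $x^s$ in the complementary one. There are numbers $1<r_1<r_2$ and a norm $|x|=\max(|x^u|,|x^s|)$ with $|\Phi x^u|\ge r_2|x^u|$ and $|\Phi x^s|\le r_1|x^s|$. Let
\[
\mathcal K=\{x:|x^s|\le|x^u|\},\qquad r=(r_1+r_2)/2>1 .
\]
Every matrix within $(r_2-r_1)/2$ of $\Phi$ maps $\mathcal K$ into itself and expands its vectors by at least $r$.

The system \eqref{sw} with $k=\chi$ and an added input $\B g$ is controllable on each interval where $\chi$ is constant. Choose $g\in C_c^\infty(0,\tau)$ that steers it from $0$ to a vector of $E^u$ of norm $2$ at time $\tau$. By continuity, there is $\delta>0$ such that $\int_0^\tau|k-\chi|\le3\delta$ implies:
\begin{itemize}
\item[(a)] with gain $k$, the input $g$ steers $0$ to a vector of $\mathcal K$ of norm at least $1$;
\item[(b)] $\Phi_k(\tau)$ preserves $\mathcal K$ and expands it by at least $r$.
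\end{itemize}

\emph{Step 2: Encoding the pattern at high frequency.}
Choose a real $\tau$-periodic trigonometric polynomial $p_0$ with $(2\chi-1)p_0\ge1/2$ outside a set of measure $\delta/2$ per period. The Fej\'er kernel $J_m$ has constant term $1$ and tends to $0$ almost everywhere. Fix $m$ so that $J_m\le1/2$ outside a fraction $\delta/(2\tau)$ of its period. For a positive integer $\ell$, put
\[
p(t)=4(|\theta|+2)\,p_0(t)\,[1-J_m(2\pi\ell t/\tau)] .
\]
Then $(2\chi-1)p\ge|\theta|+2$ outside an exceptional set of measure $\delta$ per period. Outside that set, \eqref{lin} gives
\begin{equation}\label{pattern}
f(u_1,u_2)=\chi(t)u_1\quad\text{if } |u_1|\le1,\ |u_2-p(t)|\le1 .
\end{equation}
Since $1-J_m$ has no constant term, all frequencies $\nu_1,\dots,\nu_q$ of $p$ tend to infinity with $\ell$.

For $\eta>0$, define
\[
u_2(t)=\frac{\sigma_2}{\sqrt q}\sum_{i=1}^q\big[a_i(\eta t)\cos\nu_it+a_i'(\eta t)\sin\nu_it\big],
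\]
where $a_i,a_i'$ are independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-|t|}$. This Gaussian process is stationary, with covariance $\sigma_2^2q^{-1}e^{-\eta|t|}\sum_i\cos\nu_it$. Its spectral density is rational, so it is generated by an admissible filter $F$. As $\eta\to0$, its power concentrates at $\pm\nu_1,\dots,\pm\nu_q$. Taking $\ell$ large and then $\eta$ small therefore gives the required power distribution, and also
\begin{equation}\label{small}
\max_{0\le N\le1}\|T_NF\|_2\le\delta_0 .
\end{equation}
Here $\delta_0>0$ is specified in Step 4 and depends only on $G$ and $\theta/\sigma_2$.

For $t_0\ge0$ and an integer $n\ge2$, let $\mathcal E$ be the event that $|u_2(t_0+t)-p(t)|\le1$ for all $t\in[0,n\tau]$. Then
\begin{equation}\label{prob}
\Pr(\mathcal E)\ge c_1e^{-c_2\eta n\tau},
\end{equation}
with $c_1,c_2>0$ independent of $\eta,n,t_0$. To see this, take $t_0=0$ by stationarity. It suffices that the vector $(a_i,a_i')_i$ stay in a fixed small ball during $[0,\eta n\tau]$. From any point of the concentric ball of half the radius, it stays in the large ball for unit time and ends in the small one with probability bounded below. The Markov property gives \eqref{prob}.

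\emph{Step 3: The true output.}
Let $x'$ and $u_1'$ be the signals obtained when $d$ is replaced by $d+\sigma g(\cdot-t_0)$, with the same $u_2$. The difference $\Delta=x'-x$ vanishes at $t_0$ and satisfies
\[
\dot\Delta=(\A-k\B\Hm)\Delta+\sigma\B g(\cdot-t_0).
\]
Here $k\in[0,1]$ is the difference quotient of $f(\cdot,u_2)$ between $u_1$ and $u_1'$, taken to be $\chi(\cdot-t_0)$ where they coincide. Let $I$ and $I'$ be the integrals of $u_1^2$ and $(u_1')^2$ over $[t_0,t_0+n\tau]$.

Suppose that $\mathcal E$ occurs and $I,I'\le\delta$. Then $|u_1|,|u_1'|\le1$ outside a set of measure $2\delta$. By \eqref{pattern}, $k$ differs from $\chi(\cdot-t_0)$ on a set of measure at most $3\delta$ in each period. By (a) and (b), the value $\Delta_*$ of $\Delta$ at the start of the last period satisfies $|\Delta_*|\ge\sigma r^{n-2}$. On that period, observability and variation of constants give
\[
|\Delta_*|\le c\|\Hm e^{\A\,\cdot}\Delta_*\|_{L^2(0,\tau)}\le c'\|\Hm\Delta\|_{L^2}\le2c'\sqrt\delta .
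\]
These bounds contradict each other if $n=\lceil c_3+\log(1/\sigma)/\log r\rceil$ with $c_3$ large. For this $n$, therefore, $\mathcal E$ implies that $I>\delta$ or $I'>\delta$.

Let $Q$ and $Q'$ be the probabilities of these two events given $u_2$. The change in $d$ is a shift of $w_d$ by a translate of the function $h$ with Fourier transform $\hat g(\nu)/F_d(j\nu)$. This function is in $L^2(\mathbb R)$ and does not depend on $\sigma$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give $Q'\le e^{\|h\|^2/2}\sqrt Q$. On $\mathcal E$ we have $Q+Q'\ge1$, and hence $Q\ge c$. Thus $E[I]\ge c\Pr(\mathcal E)$.

Summing over consecutive windows and using \eqref{prob},
\[
\|C\|_\infty^2\,\Vl\ \ge\ c\,n^{-1}e^{-c_2\eta n\tau}.
\]
If $\eta$ is so small that $c_2\eta\tau<\varepsilon\log r$, the right side is at least $c\sigma^\varepsilon$.

\emph{Step 4: The prediction.}
Take any solution. Let $U^2=E[\hat u_1^2]$, and let $\sigma_1$ be the standard deviation of $\hat u_1$. We claim that
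\begin{equation}\label{n2}
\sigma_2|N_2|\le(2+|\theta|/\sigma_2)\,U .
\end{equation}
Write $\hat u_1=\kappa u_2+\xi$ with $\xi$ independent of $u_2$, so that $U^2=\kappa^2\sigma_2^2+E[\xi^2]$. If $|\kappa|\ge1/2$, then $\sigma_2|N_2|\le\sigma_2\le2U$. Otherwise, by \eqref{lin},
\begin{align*}
|N_2|&\le\Pr(0\le u_2-\theta<|\hat u_1|)\\
&\le\Pr(0\le u_2-\theta\le2|\xi+\kappa\theta|)\le E|\xi+\kappa\theta|/\sigma_2 ,
\end{align*}
which proves \eqref{n2}.

Next, $E[f(\mu_1,u_2)]=N\mu_1$ for some $N\in[0,1]$, and $|M-N\mu_1|\le\sigma_1$. Thus $|M|\,|1+NG(0)|\le\sigma_1$. Assumption H gives $|M|\le c\sigma_1$, and so $U\le c\sigma_1$. By \eqref{uhat}, \eqref{small} and \eqref{n2},
\[
\sigma_1\le c\sigma+\delta_0\sigma_2|N_2|\le c\sigma+c_4\delta_0\sigma_1 ,
\]
where $c_4$ depends only on $G$ and $\theta/\sigma_2$. Take $\delta_0=1/(2c_4)$. Then $\sigma_1$, $|M|$ and $|N_2|$ are all at most $c\sigma$, and \eqref{vhat} gives $\hat V\le c'\sigma^2$.
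\end{proof}

\begin{proof}[Proof of 3)]
The argument uses the classical variational approach to absolute stability \cite{Margaliot}. Suppose that two gains have exponent $0$. After rescaling, they are $1$ and $K<1$. By minimality, $\A$ and $\A-\B\Hm$ have no common nontrivial invariant subspace. An irreducible family with exponent $0$ has a norm in which all its transition matrices have norm at most $1$ \cite{Wirth}. Use this norm, and fix $t$ with $\|e^{\A t}\|<1$.

The gains with values in $[0,K]$ also have exponent $0$. By submultiplicativity and weak-$*$ compactness, one of them satisfies $\psi_t^T\Phi_k(t)x_0=1$ for a unit vector $x_0$ and a unit dual vector $\psi_t$. The set $\{k>0\}$ has positive measure, and $k$ maximizes this expression among all gains in $[0,1]$. Let $x$ be the trajectory from $x_0$, and $\psi$ the adjoint trajectory ending at $\psi_t$. Neither ever vanishes. The first variation in $k$ gives $(\psi^T\B)(\Hm x)=0$ almost everywhere on $\{k>0\}$.

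If $\Hm x=0$ on a set of positive measure, then $\dot x=\A x$ almost everywhere on it. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. By induction, $\Hm\A^ix=0$ almost everywhere on the set for all $i$, contrary to observability. In the same way, $\psi^T\B=0$ on a set of positive measure contradicts controllability.
\end{proof}

Part 2) holds however small $\sigma_2$ is. By \eqref{small}, it also holds when the linearized loop filters out almost all of $u_2$. A low-pass plant, the usual justification for stochastic linearization \cite{Ching}, gives no protection here.

\section{Second-Order Plant with Butterworth Noise}\label{second}
The filter in Theorem~\ref{main} is tailored to the loop. This section uses the Butterworth filter of \cite{BO18},
\[
F_\Omega(s)=\sqrt{\frac3\Omega}\,\frac{\Omega^3}{s^3+2\Omega s^2+2\Omega^2s+\Omega^3},
\]
and removes the loss of $\varepsilon$ in the exponent.

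\subsection{Persistence of the Output as the Disturbance Vanishes}

\begin{theorem}\label{butter}
Let $P=1/(s+1)^2$, $C=K>0$, $F_d=1$ and $F=F_\Omega$. Fix $\alpha=-\beta$ and $\sigma_2>0$.
\begin{enumerate}
\item The symmetric solution has $\hat V\le\sigma^2/4$. For $\Omega=1$, it is the only solution.
\item For each $\Omega>0$, there is $K_0$ such that every $K\ge K_0$ gives $\liminf_{\sigma\to0}\Vl>0$.
\item For all $K,\Omega,\sigma$, one has $\Vu\le\sigma^2+\sigma_2^2\Omega^2/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of 1)]
The bound follows from \eqref{symeq}. For $\Omega=1$, the correlation function of $u_2/\sigma_2$ has the one-sided Laplace transform
\[
\Lambda(s)=\frac{s^2+2s+3/2}{s^3+2s^2+2s+1},
\]
because $\Lambda(s)+\Lambda(-s)=F_1(s)F_1(-s)$. With $z=KN$, the impulse response of $T_N$ is $Ke^{-t}\sin(\sqrt z\,t)/\sqrt z$. Hence
\[
\varsigma_N=-\frac{K\,\mathrm{Im}\,\Lambda(1+j\sqrt z)}{\sqrt z}
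=\frac{K(z^2+6.5z+16.5)}{z^3+7z^2+21z+36},
\]
also at $z=0$ by continuity. Thus $\varsigma_N>0$ and $N\varsigma_N<1$, and Lemma~\ref{sym} applies.
\end{proof}

\begin{proof}[Proof of 2)]
The proof uses the logarithm of the state as a Lyapunov function, in the spirit of \cite{Baxendale}. Put $\omega=\sqrt K$ and $X=(\omega y,\ \dot y+y)^T$. Then
\begin{equation}\label{X}
dX=\begin{bmatrix}-1&\omega\\-k\omega&-1\end{bmatrix}X\,dt+\sigma e_2\,dw ,
\end{equation}
where $w$ is a Brownian motion, $e_2=(0,1)^T$ and $k=v/u_1\in[0,1]$. Now let $\chi(t)$ be the indicator of $u_2(t)>-\beta$, and set $k=\chi$ where $u_1=0$. Let $\Psi(t',t)$ be the transition matrix of
\[
\dot X=\omega\begin{bmatrix}0&1\\-\chi&0\end{bmatrix}X .
\]
Let $a=(u_2,\dot u_2,\ddot u_2)(0)$ be the state of the filter, and define
\begin{equation}\label{gamma}
\gamma_\omega(a)=\inf_{0\le t\le1,\ |e|=1}E\big[\log|\Psi(L,t)e|\ \big|\ a\big].
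\end{equation}
By Lemma~\ref{grow} in the appendix, $L>1$ can be fixed so that $E[\gamma_\omega(a)]\to\infty$ as $\omega\to\infty$.

Put $W(t)=\log(\sigma+|X(t)|)$. Consider a window $[t_0,t_0+L]$, relabeled as $[0,L]$. Let $\mathcal F_0$ be the past of both noises, and put $\zeta=\sigma+|X(0)|$. Let $Y$ solve \eqref{X} with $k=\chi$ and $Y(0)=X(0)$.

\emph{Growth of $Y$.} There is an absolute constant $c_*$ such that every nonzero planar Gaussian vector $\xi$ satisfies
\[
E\log|\xi|\ge\tfrac12\log E|\xi|^2-c_* .
\]
This follows by keeping the coordinate with the larger second moment, since $E\log|\mu+Z|-\frac12\log(\mu^2+1)$ is continuous in $\mu$ and vanishes at infinity. Given $\mathcal F_0$ and the path of $u_2$, the vector $Y(L)$ is Gaussian, with second moment at least
\[
e^{-2L}\Big(|\Psi(L,0)X(0)|^2+\sigma^2\int_0^1|\Psi(L,t)e_2|^2dt\Big).
\]
If $|X(0)|\ge\sigma$, keep the first term. Otherwise keep the second and apply Jensen's inequality. The law of the future of $u_2$ given $\mathcal F_0$ depends only on $a$, so in both cases
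\[
E\big[\log|Y(L)|\,\big|\,\mathcal F_0\big]\ge\log(\zeta/2)-L-c_*+\gamma_\omega(a).
\]
Choose $K_0$ so that $E[\gamma_\omega(a)]\ge L+c_*+2$ for all $K\ge K_0$, and fix such a $K$. Then
\begin{equation}\label{gain}
E\log|Y(L)|\ge E[W(0)]+1 .
\end{equation}

\emph{Comparison of $X$ with $Y$.} Let $R=1+\sup_{0\le t\le L}|w(t)-w(0)|$, which is independent of $\mathcal F_0$ and $u_2$. Gr\"onwall's inequality, applied forward and backward, gives
\[
\sup_{0\le t\le L}|X(t)|\le cR\zeta,\qquad \zeta\le cR(\sigma+|X(L)|).
\]
The gains $k$ and $\chi$ differ only when $|u_2+\beta|\le|u_1|$, and $|u_1|\le cR\zeta$. Let $\ell$ be the measure of the set of $t\in[0,L]$ with $|u_2+\beta|\le cR\zeta$. Then $|X(L)-Y(L)|\le cR\zeta\ell$, and so
\[
W(L)\ge\log|Y(L)|-cR^2\ell .
\]
The variable $u_2(t)$ has a bounded density, and $\ell\le L$. Hence $E[R^2\ell]\le c\delta+c\Pr(\zeta>\delta)$ for every $\delta>0$. Together with \eqref{gain}, this shows that for a small $\delta$, independent of $\sigma$ and $t_0$,
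\[
E[W(t_0+L)-W(t_0)]\ge\tfrac12-c\Pr(\sigma+|X(t_0)|>\delta).
\]

\emph{Averaging.} For fixed $\sigma$, the function $E[W(t)]$ is bounded, because $P$ is stable and $E[v^2]$ is bounded. The left side therefore has time average $0$ in $t_0$. It follows that, for $\sigma\le\delta/2$, the lower time average of $E|X|^2$ is at least a positive constant. Finally, It\^o's formula and $|v|\le K|y|$ give
\[
\tfrac{d}{dt}E[X_2^2]\le-E[X_2^2]+K^2E[y^2]+\sigma^2 .
\]
That lower time average is thus at most $(K+K^2)\Vl+\sigma^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of 3)]
Let $\Pi(y,b)$ be the integral from $0$ to $y$ of the function $y'\mapsto Ky'$ clipped to $[-b,b]$. Then $\Pi\ge0$, $\partial_y\Pi=-v$ and $|\partial_b\Pi|\le|y|$. For $\mathcal L=X_2^2/2+y^2+\Pi$, It\^o's formula gives
\begin{align*}
\tfrac d{dt}E[\mathcal L]&=E\big[-\dot y^2-y^2+vy+\dot b\,\partial_b\Pi\big]+\sigma^2/2\\
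&\le\tfrac12\big(-E[y^2]+E[\dot u_2^2]+\sigma^2\big),
\end{align*}
since $vy\le0$ and $|\dot b|\le|\dot u_2|$. Now average over time, using $\mathcal L\ge0$ and $E[\dot u_2^2]=\sigma_2^2\Omega^2/2$.
\end{proof}

\subsection{A Lower Bound for Other Linearization Methods}
One might hope to repair the prediction by changing the linearization criterion, or by using a non-Gaussian model of the actuator input. The following corollary applies to every method that uses the bounds only through their distribution at a single time.

\begin{corollary}\label{minimax}
In Theorem~\ref{butter}, fix $K\ge K_0$, with $K_0$ chosen for $\Omega=1$. For all small $\sigma$, every estimate $V^*>0$ that does not depend on $\Omega$ satisfies
\[
\frac{\Vl}{V^*}\ge\frac c\sigma\ \text{ at }\Omega=1,\quad\text{or}\quad
\frac{V^*}{\Vu}\ge\frac c\sigma\ \text{ at }\Omega=\sigma .
\]
The order $1/\sigma$ is optimal.
\end{corollary}
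\begin{proof}
By parts 2) and 3), the product of the two ratios is at least $c^2/\sigma^2$. Conversely, by \eqref{triv}, the estimate $V^*=\sigma$ is correct within a factor $c'/\sigma$ for every filter.
\end{proof}

For this loop, no such method has a better worst-case order than the guess $V^*=\sigma$.

\section{Exact Worst Case for First-Order Plants}\label{first}
A first-order plant with proportional control is absolutely stable, so Theorem~\ref{main} gives a finite constant. For a white disturbance and symmetric bounds, the best constant can be found. The time constant is scaled to $1$.

\begin{theorem}\label{one}
Let $P=1/(s+1)$, $C=K>0$, $F_d=1$ and $\alpha=-\beta$. For all $\beta,\sigma,\sigma_2,F$, the solution is unique, and
\begin{equation}\label{exact}
\frac{\Vu}{\hat V}\le1+\frac{K^2}{1+K}N_1(1-N_1)\le\frac{(K+2)^2}{4(K+1)} .
\end{equation}
Both bounds are sharp. Given $N\in(0,1)$, fix $\beta,\sigma_2$ with $\Pr(u_2>-\beta)=N$, and let $F=F_\Omega$. As $\sigma,\Omega\to0$, one has $N_1\to N$ and $\Vl/\hat V\to1+K^2N(1-N)/(1+K)$.
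\end{theorem}

\begin{proof}
Here $0<\mathrm{Re}\,T_N(j\nu)\le K/(1+KN)$. By Lemma~\ref{sym}, the only solution is \eqref{symeq}. The process $q=y^2$ satisfies
\[
dq=\big[\sigma^2-2q-2\min(Kq,b\sqrt q)\big]dt+2\sigma\sqrt q\,d\tilde w ,
\]
where $\tilde w=\int\mathrm{sgn}(y)\,dw$. By L\'evy's characterization, applied conditionally on $u_2$, $\tilde w$ is a Brownian motion independent of $u_2$. Let $q_0(0)=0$ and
\[
dq_0=\big[\sigma^2-2(1+K)q_0\big]dt+2\sigma\sqrt{q_0}\,d\tilde w .
\]
The common diffusion coefficient is H\"older continuous of order $1/2$. The second drift is Lipschitz and lies below the first. The comparison theorem \cite[Theorem VI.1.1]{IW} therefore gives $q\ge q_0$.

The process $q_0$ is independent of $u_2$ and has the law of a squared Ornstein--Uhlenbeck process. Thus $q_0(t)$ is distributed as $V_1(t)Z^2$, where $V_1(t)\to V_1=V_0/(1+K)$. By \eqref{stein},
\[
\tfrac12\tfrac d{dt}E[q]\le V_0-E[q]-KV_1(t)\mathcal N(V_1(t)).
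\]
Since $\hat V\ge V_1$ and $\mathcal N$ is nonincreasing, $\mathcal N(V_1)\ge N_1$. Hence
\[
\Vu\le V_0\Big(1-\frac{KN_1}{1+K}\Big).
\]
Dividing by $\hat V=V_0/(1+KN_1)$ gives the first bound in \eqref{exact}. The second is its maximum, attained at $N_1=1/2$.

For sharpness, note that $\hat V\le V_0\to0$, so $N_1=\mathcal N(\hat V)\to N$. Fix $L>0$, and let $O$ be the event that $u_2<-\beta$ throughout $[t-L,t]$. Its probability does not depend on $t$ or $\sigma$, and tends to $1-N$ as $\Omega\to0$. On $O$ the loop is open during this interval, so $E[y^2(t)|u_2]\ge V_0(1-e^{-2L})$. Off $O$, the comparison gives $E[y^2(t)|u_2]\ge V_1(t)$. Letting $t\to\infty$, then $\sigma,\Omega\to0$, and then $L\to\infty$,
\[
\liminf\frac{\Vl}{V_0}\ge1-N+\frac N{1+K}=1-\frac{KN}{1+K}.
\]
This matches the upper bound.
\end{proof}

The first bound in \eqref{exact} uses only quantities that the method already computes. At $K=50$, the largest gain in the experiment of \cite{BO18}, the worst-case ratio is about $13.25$. The worst value $N_1=1/2$ is also the limit of $N_1$ found in \cite[Theorem 5]{BO18} for highly variable bounds.

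\section{Numerical Examples}\label{ex}
The following loops satisfy Assumption H and have $\lambda>0$, so part 2) of Theorem~\ref{main} applies to them. The destabilizing patterns are of the classical type described in \cite{Margaliot}.

\subsection{A Loop from the Monte Carlo Ranges}
Let $P=1/(s+1)^2$ and $C=25$. These lie in the ranges sampled in \cite{BO18}. The gain margin is infinite. The phase margin is $2\arcsin(1/5)\approx23^\circ$, above the $20^\circ$ threshold used there. In the coordinates of \eqref{X}, taking $k=1$ for a time $\pi/10$ and then $k=0$ for unit time gives the transition matrix
\[
e^{-1-\pi/10}\begin{bmatrix}1&5\\0&1\end{bmatrix}\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Its spectral radius is $e^{-1-\pi/10}(5+\sqrt{21})/2\approx1.29$, so $\lambda>0$.

The failure is caused by the second actuator input. With a white disturbance and any \emph{constant} symmetric bound, the proof of part 3) of Theorem~\ref{butter} gives $\Vu\le\sigma^2$. By \eqref{symeq}, the ratio $\Vu/\hat V$ then stays bounded.

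\subsection{A Loop with a Large Phase Margin}
Let $P=(8s+99)/(s+1)^2$ and $C=1$. The gain margin is infinite and the phase margin is about $53^\circ$. Equation \eqref{sw} becomes
\[
\ddot z+(2+8k)\dot z+(1+99k)z=0 .
\]
Start from $(z,\dot z)=(1,0)$. Take $k=1$ until $z$ first vanishes, and then $k=0$ for unit time. The final state is
\[
\big(-10\,e^{-1-2\pi/(3\sqrt3)},\ 0\big)\approx(-1.098,\ 0),
\]
so again $\lambda>0$.

\section{Conclusion}\label{conc}
In this paper, the worst-case accuracy of stochastic linearization under Gaussian saturation bounds was studied for disturbance rejection with stable plants and controllers. Apart from at most one critical gain, absolute stability is necessary and sufficient for the underestimation factor to be bounded. For white disturbances and symmetric bounds, the best bound was found for first-order plants. A second-order plant was shown to defeat every method that ignores the bandwidth of the bounds.

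The lower bounds concern small disturbances and rely on the outages that Gaussian bounds produce. Their constants can be very small when outages are rare, so they do not conflict with good accuracy in a typical simulation. The critical case $\lambda=0$ and the size of $K_0$ in Theorem~\ref{butter} are not determined here.

\appendix
The following estimate was used in the proof of Theorem~\ref{butter}.

\begin{lemma}\label{grow}
Let $F=F_\Omega$, and fix $\beta$ and $\sigma_2,\Omega>0$. There is $L>1$ such that the function in \eqref{gamma} satisfies $E[\gamma_\omega(a)]\to\infty$ as $\omega\to\infty$.
\end{lemma}

\begin{proof}
The process $u_2$ has $C^2$ paths. By Bulinskaya's lemma and Rice's formula \cite{AW}, its crossings of $-\beta$ are almost surely transversal, and the mean number $\nu_0$ of downcrossings per unit time is finite and positive. Call a maximal interval on which $u_2<-\beta$ an \emph{outage}. Let $m$ be the number of outages contained in $(1,L)$, and $m'$ the number of other outages that meet $[0,L]$. Then
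\[
E[m]\ge\nu_0(L-1)-1,\qquad E[m']\le\nu_0+2 .
\]
Fix $L$ so that $E[m/2-2m']>0$.

Given $a$, the process $u_2$ is Gaussian, and its values at distinct positive times have a nondegenerate law. Apply the Kac--Rice formula \cite[Theorem 6.2]{AW} to the field $(u_2(t_1),\dots,u_2(t_n))$ on $0<t_1<\dots<t_n<L$. It expresses the expected number of $n$-tuples of crossings in a Borel set as a Lebesgue integral over that set. Hence, for almost every $a$, the crossing times have an absolutely continuous conditional law on the event that there are exactly $n$ of them.

Fix $t\in[0,1]$ and a unit vector $e$, and follow $X(t')=\Psi(t',t)e$. Let $\omega\ge L+1$. Between outages, $X$ rotates at angular speed $\omega$. A time $\ell\le L$ spent in an outage applies the matrix
\[
\begin{bmatrix}1&\omega\ell\\0&1\end{bmatrix}.
\]
This always multiplies $|X|$ by at least $(1+\omega L)^{-1}\ge\omega^{-2}$. It multiplies $|X|$ by at least $2\sqrt\omega-1\ge\sqrt\omega$ if, at the start of the outage,
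\begin{equation}\label{good}
|X_2|\ge\omega^{-1/4}|X|\quad\text{and}\quad\ell\ge2\omega^{-1/4}.
\end{equation}
Let $\mathcal B$ be the event that \eqref{good} fails for one of the $m$ outages in $(1,L)$. Then
\begin{equation}\label{count}
\frac{\log|\Psi(L,t)e|}{\log\omega}\ge\frac m2-2m'-3m\mathbf 1_{\mathcal B}.
\end{equation}

If one of these outages starts at the crossing $t_i$, the polar angle of $X(t_i)$ is $\phi-\omega t_i$, where $\phi$ depends only on $a,t,e,\omega$ and $t_1,\dots,t_{i-1}$. By Fubini's theorem, for each $n$, the tuples $(t_1,\dots,t_n)$ that lead to $\mathcal B$ form a set of measure $O(\omega^{-1/4})$, uniformly in $t$ and $e$. The number of crossings is finite, so absolute continuity gives $\sup_{t,e}\Pr(\mathcal B|a)\to0$ for almost every $a$.

Since $E[m|a]<\infty$, it follows that $\sup_{t,e}E[m\mathbf 1_{\mathcal B}|a]\to0$. This supremum is at most $E[m|a]$. By continuity, $(t,e)$ may be restricted to a countable dense set in \eqref{gamma}, so all these quantities are measurable. Dominated convergence and \eqref{count} give
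\[
\liminf_{\omega\to\infty}\frac{E[\gamma_\omega(a)]}{\log\omega}\ge E[m/2-2m']>0 .\qedhere
\]
\end{proof}

\end{document}
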